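# A Short Proof of the Risk Bounds for Regression with Limited Observations of Multivariate Outcomes and Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate linear regression remains learnable when each training example reveals only a few features and a few outcomes. Sun & Yi (2024) established this through risk bounds for online algorithms with a norm constraint and a sparse group Lasso penalty. We give a short, self-contained proof of their least squares theorem, for the same algorithms and with the same constants. The proof treats the Lasso penalty, the group penalty and the norm constraint as one shrinkage operation, applied to the entries, to the rows and to the whole coefficient matrix. One Cauchy–Schwarz inequality controls all three, so no subdifferential, optimality condition or projection theorem is needed. The same calculation gives the closed form of the update, and one more estimate gives the least absolute deviations bounds. We also show that monotonicity of the step sizes, which the original proof uses tacitly, cannot be omitted.

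## 1. Introduction

Measuring every variable on every subject is often too expensive. A clinical study, for instance, may be able to afford only a few tests and a few follow-up measurements per patient. Learning from such data, with the learner choosing what to measure, is known as learning with *limited attribute observation* (LAO) (Ben-David & Dichterman, 1998).

For a scalar outcome, Cesa-Bianchi et al. (2011) gave efficient LAO algorithms for linear prediction. Hazan & Koren (2012) improved the rates using importance-sampled gradients, and Kukliansky & Shamir (2015) adapted the sampling to the data. Bullins et al. (2016) studied the limits of this model for the absolute loss.

Sun & Yi (2024) allowed a multivariate outcome that is itself only partly observed. With $p_0$ of $p$ features and $q_0$ of $q$ outcomes seen in each of $T$ examples, their least squares algorithms have expected excess risk of order $\sqrt{pq/\{T(p_0-1)q_0\}}$. We take their Theorem 3.3 as the main result, since it includes a penalty and varying step sizes and contains their Theorem 3.1. Our purpose is to simplify its proof.

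### 1.1. Related Works and Our Contributions

The proofs discussed here, including ours, track the squared distance from the iterate to a comparator (Zinkevich, 2003; Nemirovski et al., 2009). They differ in how they handle the nonlinear part of the update, which is a penalized minimization followed by a rescaling.

Sun & Yi (2024) follow Duchi & Singer (2009) and carry a subgradient of the penalty through the calculation. Two shorter routes can be assembled from the optimization literature. The first combines the general proximal inequality (Bertsekas, 2015, Proposition 2.1(b)) with properties of the projection; Martins et al. (2011) analyze gradient, proximal and projection steps along these lines. The second uses a decomposition theorem of Yu (2013) to merge the two nonlinear steps, and then applies composite objective mirror descent (Duchi et al., 2010). Table 1 lists what each route has to establish.

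*Table 1.* Ingredients for the nonlinear part of the update.

| Route | Penalized minimization | Rescaling | Closed form of the update |
|---|---|---|---|
| Sun & Yi | optimality condition, then cancellation of subgradient terms | one estimate for distance, one for the penalty | separate case analysis |
| Proximal inequality | optimality condition | one estimate for distance, one for the penalty | separate argument |
| Composite mirror descent | constrained optimality condition | decomposition theorem | separate argument |
| This paper | inequality (11) | inequality (11) | inequality (11) |

Our contributions are as follows.

- We replace all the ingredients in Table 1 by (11), an instance of the Cauchy–Schwarz inequality. The rescaling is treated as a last shrinkage by an amount $\mu$ that is left free. One choice of $\mu$ identifies the penalized minimizer, and another gives the inequality behind the risk bound.
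- We recover all four theorems and the proposition of Sun & Yi (2024) from three short lemmas and one telescoping sum. The main theorem needs two of the lemmas. No result from the works above is invoked.
- We show by example that the statements with varying step sizes are false without a monotonicity assumption, and we give the bound that holds for arbitrary step sizes.

Several ideas are inherited. Jenatton et al. (2011) showed, using conic duality, that shrinking nested blocks from the smallest to the largest solves the penalized minimization. Their observation that a later shrinkage does not disturb an earlier one underlies our calculation. The statement of Lemma A.1 also follows from either of the two shorter routes, so the gain lies in its proof. The moment calculation in Lemma A.2 is that of Hazan & Koren (2012), in the multivariate form of Sun & Yi (2024), and Lemma A.3 uses the latter's bias estimate. With no penalty and a constant step size, our proof reduces to the textbook analysis of stochastic gradient descent, for which we claim no novelty.

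## 2. Preliminaries

For scalars, vectors and matrices alike, $\langle\cdot,\cdot\rangle$ is the sum of entrywise products and $\|\cdot\|$ is the associated norm. Thus $\|W\|$ is the Frobenius norm of a matrix $W$. We write $W_{j:}$ for its $j$th row, $[d]=\{1,\dots,d\}$ and $(u)_+=\max\{u,0\}$.

Let $(x_t,y_t)$, $t\ge1$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, with

$$\|x\|\le B_x\quad\text{and}\quad\|y\|\le B_y \tag{1}$$

for positive constants $B_x$ and $B_y$. Given a convex loss $L$ and $\lambda_1,\lambda_2\ge0$, the risk and the penalty of $W\in\mathbb R^{p\times q}$ are

$$R(W)=\mathbb E\,L(W^{\mathsf T}x,y),\qquad P(W)=\lambda_1\sum_{j}\|W_{j:}\|+\lambda_2\sum_{j,k}|W_{jk}|. \tag{2}$$

The aim is to minimize the convex function $F=R+P$ over the ball $\|W\|\le B$, where $B>0$.

Every algorithm below starts from a fixed $W_1$ in this ball and uses deterministic step sizes $\eta_t>0$. In round $t$ it forms a matrix $G_t$ from the observed coordinates and sets

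$$V_t=W_t-\eta_tG_t,\qquad U_t=\operatorname*{argmin}_{W}\left\{\tfrac12\|W-V_t\|^2+\eta_tP(W)\right\},\qquad W_{t+1}=\frac{B\,U_t}{\max\{\|U_t\|,B\}}. \tag{3}$$

The output is $\hat W=\frac1T\sum_{t=1}^TW_t$. We write $\bar\eta=\frac1T\sum_{t=1}^T\eta_t$.

For $v\in\mathbb R^d$ and $I\subset[d]$, let $v_I$ be $v$ with the coordinates outside $I$ set to zero. A uniformly random $I$ of size $m$ contains each index with probability $m/d$, so

$$\mathbb E\,v_I=\tfrac md\,v,\qquad \mathbb E\|v_I\|^2=\tfrac md\|v\|^2,\qquad \mathbb E\|v_I\|_1=\tfrac md\|v\|_1. \tag{4}$$

Finally, to *shrink* a scalar, vector or matrix $v$ by $\mu\ge0$ is to replace it by

$$\operatorname{sh}_\mu(v)=(1-\mu/\|v\|)_+\,v,\qquad\text{with }\operatorname{sh}_\mu(0)=0.$$

## 3. Risk Bounds for Least Squares

In this section $L(\hat y,y)=\frac12\|\hat y-y\|^2$, $2\le p_0\le p$ and $1\le q_0\le q$. Statements 3.1–3.3 are those of Sun & Yi (2024) and keep their numbers. The proofs are in Section A.

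### 3.1. Least Squares Ridge-like Regression

The following procedure is their Algorithm 2. With $\lambda_1=\lambda_2=0$ and a constant step size, it is their Algorithm 1.

> **Algorithm LS.** For $t=1,\dots,T$, using fresh independent draws:
>
> 1. Draw $I\subset[p]$ of size $p_0-1$ uniformly, and set $\tilde x=\frac{p}{p_0-1}(x_t)_I$.
> 2. Draw $O\subset[q]$ of size $q_0$ uniformly, and set $\tilde y=\frac q{q_0}(y_t)_O$.
> 3. Draw $j\in[p]$ with probability $\pi_j=\|W_{t,j:}\|^2/\|W_t\|^2$, and set $\hat y=x_{t,j}W_{t,j:}^{\mathsf T}/\pi_j$.
> 4. Set $G_t=\tilde x(\hat y-\tilde y)^{\mathsf T}$ and apply (3).

The original leaves step 3 undefined when $W_t=0$; we then take $\hat y=0$. Put $\tilde B=\max\{BB_x,B_y\}$ and

$$C_1=\frac{pB_x^2}{p_0-1}\left(B^2B_x^2+\frac{qB_y^2}{q_0}\right),\qquad \eta^*=\sqrt{\frac{2B^2}{TC_1}}. \tag{5}$$

**Theorem 3.1.** *Under (1), run Algorithm LS with $\lambda_1=\lambda_2=0$ and $\eta_t=\eta$. Then $\|\hat W\|\le B$, and for every $W^*$ with $\|W^*\|\le B$:*

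*(a)* $\displaystyle \mathbb E R(\hat W)-R(W^*)\le\frac{2B^2}{\eta T}+C_1\eta$;

*(b) if $\eta=\eta^*$, then* $\displaystyle \mathbb E R(\hat W)-R(W^*)\le4\tilde B^2\sqrt{\frac{pq}{T(p_0-1)q_0}}$.

### 3.2. Least Squares Lasso-type Regression

With a penalty present, the minimization in (3) can still be carried out explicitly.

**Proposition 3.2.** *The matrix $U_t$ is obtained by shrinking each entry of $V_t$ by $\eta_t\lambda_2$, and then each row of the result by $\eta_t\lambda_1$.*

**Theorem 3.3.** *Under (1), run Algorithm LS with $\eta_1\ge\eta_2\ge\cdots>0$. Then $\|\hat W\|\le B$, and for every $W^*$ with $\|W^*\|\le B$:*

*(a) we have*
$$\mathbb EF(\hat W)-F(W^*)\le\frac{2B^2}{\eta_TT}+C_1\bar\eta+\frac{P(W_1)}T;$$

*(b) if $\eta_t=\eta^*$ for all $t\le T$, then*
$$\mathbb EF(\hat W)-F(W^*)\le4\tilde B^2\sqrt{\frac{pq}{T(p_0-1)q_0}}+\frac{P(W_1)}T;$$

*(c) if $\eta_TT\to\infty$ and $\bar\eta\to0$, then $\mathbb EF(\hat W)\to\min_{\|W\|\le B}F(W)$ as $T\to\infty$.*

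The condition $\eta_1\ge\eta_2\ge\cdots$ is not printed in the original statement, although display (31) of its proof relies on it. Section B shows that both (a) and (c) fail without it.

## 4. Risk Bounds for Least Absolute Deviations

Now let $L(\hat y,y)=\|\hat y-y\|_1$, $1\le p_0\le p$ and $1\le q_0\le q$. The next procedure covers Algorithms 3 and 4 of Sun & Yi (2024).

> **Algorithm LAD.** For $t=1,\dots,T$, using fresh independent draws:
>
> 1. Draw $I\subset[p]$ of size $p_0$ uniformly, and set $\tilde x=(x_t)_I$.
> 2. Draw $O\subset[q]$ of size $q_0$ uniformly.
> 3. For $k\in O$, let $\phi_k$ be the sign of $(W_t^{\mathsf T}\tilde x-y_t)_k$, with any value in $[-1,1]$ allowed at zero. For $k\notin O$, let $\phi_k=0$.
> 4. Set $G_t=\frac q{q_0}\tilde x\phi^{\mathsf T}$ and apply (3).

Put
$$C_2=\frac{q^2p_0B_x^2}{2pq_0},\qquad \beta=2\sqrt q\,BB_x\sqrt{1-\frac{p_0}p}.$$

**Theorem 4.1.** *Under (1), run Algorithm LAD with $\eta_1\ge\eta_2\ge\cdots>0$. Then $\|\hat W\|\le B$, and for every $W^*$ with $\|W^*\|\le B$:*

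*(a) we have*
$$\mathbb EF(\hat W)-F(W^*)\le\frac{2B^2}{\eta_TT}+C_2\bar\eta+\beta+\frac{P(W_1)}T;$$

*(b) if $\eta_t=\frac{2B}{B_xq}\sqrt{\frac{pq_0}{p_0T}}$ for all $t\le T$, then*
$$\mathbb EF(\hat W)-F(W^*)\le2BB_x\sqrt{\frac{q^2p_0}{pq_0T}}+\beta+\frac{P(W_1)}T;$$

*(c) if $\eta_TT\to\infty$ and $\bar\eta\to0$, then $\limsup_{T\to\infty}\mathbb EF(\hat W)\le F(W^*)+\beta$.*

This is their Theorem 4.2, again with monotonicity made explicit. Their Theorem 4.1 is the case of no penalty and a constant step size.

## 5. Discussion

The proof separates the update from the sampling. Lemma A.1 is deterministic and holds for any $G_t$, while the loss and the observation scheme enter only through two moment inequalities. A different sampling scheme can therefore be analyzed by checking those two inequalities alone.

The proof of Lemma A.1 does use the form of the penalty, namely a sum of Euclidean norms over blocks that are nested or disjoint. For an arbitrary convex penalty, the general proximal inequality remains the appropriate tool.

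# Supplementary Material

Section A contains the complete proofs. Section B concerns non-monotone step sizes and is not needed for them.

## A. Technical Proofs

Throughout, $W^*$ is a fixed matrix with $\|W^*\|\le B$. By (3), every $W_t$ lies in the ball of radius $B$, and hence so does $\hat W$.

### A.1. Proofs of Theorems 3.1 and 3.3

We use two lemmas, both proved in Section A.3.

**Lemma A.1.** *The update (3) satisfies*

$$\tfrac12\|W_{t+1}-W^*\|^2+\eta_tP(W_{t+1})\le\tfrac12\|V_t-W^*\|^2+\eta_tP(W^*). \tag{6}$$

**Lemma A.2.** *In Algorithm LS,*

$$\mathbb E\langle G_t,W_t-W^*\rangle\ge\mathbb ER(W_t)-R(W^*)\quad\text{and}\quad\tfrac12\mathbb E\|G_t\|^2\le C_1. \tag{7}$$

*Proof of Theorem 3.3.* (a) Let $H_t=2B^2-\frac12\mathbb E\|W_t-W^*\|^2$, so that $0\le H_t\le2B^2$, and put $\eta_0=\eta_1$. In (6), expand

$$\tfrac12\|V_t-W^*\|^2=\tfrac12\|W_t-W^*\|^2-\eta_t\langle G_t,W_t-W^*\rangle+\tfrac12\eta_t^2\|G_t\|^2.$$

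Taking expectations, applying (7) and dividing by $\eta_t$ gives

$$\mathbb E\{R(W_t)+P(W_{t+1})\}-F(W^*)-C_1\eta_t\le\frac{H_{t+1}-H_t}{\eta_t}\le\frac{H_{t+1}}{\eta_t}-\frac{H_t}{\eta_{t-1}}, \tag{8}$$

where the second inequality uses $H_t\ge0$ and $\eta_t\le\eta_{t-1}$. Summed over $t\le T$, the right side telescopes to at most $2B^2/\eta_T$. Since $F$ is convex and $P\ge0$,

$$T\,F(\hat W)\le\sum_{t=1}^TF(W_t)\le P(W_1)+\sum_{t=1}^T\{R(W_t)+P(W_{t+1})\}. \tag{9}$$

Taking expectations and dividing by $T$ proves (a).

(b) For $\eta_t=\eta^*$, the first two terms in (a) add up to $2\sqrt{2B^2C_1/T}$. Because $q/q_0\ge1$, we have $B^2C_1\le2\tilde B^4pq/\{(p_0-1)q_0\}$, which gives (b).

(c) Take $W^*$ to minimize the continuous function $F$ over the ball. The left side of (a) is then nonnegative, and the right side tends to zero. □

Theorem 3.1 is the case $P=0$, $\eta_t=\eta$ of parts (a) and (b).

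### A.2. Proof of Theorem 4.1

Only the moment inequalities change.

**Lemma A.3.** *In Algorithm LAD,*

$$\mathbb E\langle G_t,W_t-W^*\rangle\ge\mathbb ER(W_t)-R(W^*)-\beta\quad\text{and}\quad\tfrac12\mathbb E\|G_t\|^2\le C_2. \tag{10}$$

*Proof of Theorem 4.1.* With (10) in place of (7), inequality (8) holds with $C_2\eta_t+\beta$ in place of $C_1\eta_t$. Summing and using (9) proves (a). The step size in (b) equals $\sqrt{2B^2/(TC_2)}$, so the first two terms in (a) add up to $2\sqrt{2B^2C_2/T}$, which is the stated value. Letting $T\to\infty$ in (a) proves (c). □

### A.3. Proofs of Lemmas A.1–A.3 and Proposition 3.2

*Proof of Lemma A.1 and Proposition 3.2.* The part removed by a shrinkage, $d=v-\operatorname{sh}_\mu(v)$, has length at most $\mu$. If $\operatorname{sh}_\mu(v)\ne0$, then $d$ is $\mu$ times the unit vector along $\operatorname{sh}_\mu(v)$. Hence $\langle d,w\rangle=\mu\|w\|$ whenever $w$ is a nonnegative multiple of $\operatorname{sh}_\mu(v)$. For such $w$ and every $z$, the Cauchy–Schwarz inequality gives

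$$\langle v-\operatorname{sh}_\mu(v),\,z-w\rangle\le\mu(\|z\|-\|w\|). \tag{11}$$

Write $V=V_t$ and $\eta=\eta_t$, fix any $\mu\ge0$, and shrink three times:

$$V\ \xrightarrow{\ \text{each entry by }\eta\lambda_2\ }\ X\ \xrightarrow{\ \text{each row by }\eta\lambda_1\ }\ Y\ \xrightarrow{\ \text{the whole matrix by }\mu\ }\ W.$$

Each entry of $W$ is a nonnegative multiple of the same entry of $X$, and each row of $W$ is a nonnegative multiple of the same row of $Y$. So (11) applies to every one of these shrinkages, with $w$ and $z$ the corresponding parts of $W$ and of an arbitrary matrix $Z$. The removed parts add up to $V-W$, so summing gives

$$\langle V-W,Z-W\rangle\le\eta\{P(Z)-P(W)\}+\mu(\|Z\|-\|W\|).$$

The left side equals $\frac12(\|W-V\|^2+\|W-Z\|^2-\|Z-V\|^2)$. In terms of $f(Z)=\frac12\|Z-V\|^2+\eta P(Z)$, we have shown that

$$f(W)+\tfrac12\|W-Z\|^2\le f(Z)+\mu(\|Z\|-\|W\|). \tag{12}$$

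First take $\mu=0$. Then $W=Y$, and (12) says that $Y$ is the unique minimizer of $f$. Thus $Y=U_t$, which is Proposition 3.2.

Next take $\mu=(\|U_t\|-B)_+$ and $Z=W^*$. Then $W=W_{t+1}$. Either $\mu=0$ or $\|W\|=B\ge\|Z\|$, so the last term of (12) is at most zero. Since $f(W)\ge\eta P(W)$, inequality (6) follows. □

In the remaining two proofs we drop the index $t$ and write $\mathbb E'$ for the expectation over the draws of round $t$, with $W=W_t$, $x=x_t$ and $y=y_t$ held fixed. Because $(x_t,y_t)$ is independent of $W_t$, we have $\mathbb E\,L(W_t^{\mathsf T}x_t,y_t)=\mathbb ER(W_t)$.

*Proof of Lemma A.2.* Rows with $\pi_j=0$ vanish, so

$$\mathbb E'\hat y=\sum_{j:\pi_j>0}x_jW_{j:}^{\mathsf T}=W^{\mathsf T}x,\qquad \mathbb E'\|\hat y\|^2=\sum_{j:\pi_j>0}x_j^2\|W\|^2\le B^2B_x^2.$$

Let $a=W^{\mathsf T}x-y$ and $b=W^{*\mathsf T}x-y$. Independence of the draws and (4) give $\mathbb E'G=xa^{\mathsf T}$, whence

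$$\mathbb E'\langle G,W-W^*\rangle=\langle a,a-b\rangle\ge\tfrac12\|a\|^2-\tfrac12\|b\|^2.$$

They also give

$$\tfrac12\mathbb E'\|G\|^2=\tfrac12\,\mathbb E'\|\tilde x\|^2\;\mathbb E'\|\hat y-\tilde y\|^2\le\mathbb E'\|\tilde x\|^2\left(\mathbb E'\|\hat y\|^2+\mathbb E'\|\tilde y\|^2\right)\le C_1.$$

Taking full expectations proves (7). □

*Proof of Lemma A.3.* Let $a=W^{\mathsf T}\tilde x-y$ and $b=W^{*\mathsf T}\tilde x-y$. For $k\in O$ we have $\phi_ka_k=|a_k|$ and $|\phi_k|\le1$, so

$$\langle G,W-W^*\rangle=\tfrac q{q_0}\langle\phi,a-b\rangle\ge\tfrac q{q_0}\left(\|a_O\|_1-\|b_O\|_1\right).$$

By (4), the average of the right side over $O$ is $\|a\|_1-\|b\|_1$. Replacing $\tilde x$ by $x$ changes each of these two norms by at most $\sqrt q\,B\|x-\tilde x\|$. Applying (4) to the complement of $I$ gives

$$\mathbb E'\|x-\tilde x\|\le\left(\mathbb E'\|x-\tilde x\|^2\right)^{1/2}\le B_x\sqrt{1-p_0/p}.$$

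Therefore

$$\mathbb E'\langle G,W-W^*\rangle\ge\|W^{\mathsf T}x-y\|_1-\|W^{*\mathsf T}x-y\|_1-\beta.$$

Finally, $\|\phi\|^2\le q_0$ and (4) give $\frac12\mathbb E'\|G\|^2\le\frac{q^2}{2q_0}\mathbb E'\|\tilde x\|^2\le C_2$. Taking full expectations proves (10). □

## B. Non-monotone Step Sizes

Monotonicity was used only in the second inequality of (8). For arbitrary positive step sizes, that inequality holds after adding $2B^2(1/\eta_{t-1}-1/\eta_t)_+$ to its right side. Hence Theorems 3.3(a) and 4.1(a) hold for all positive step sizes with the extra term

$$\frac{2B^2}T\sum_{t=2}^T\left(\frac1{\eta_{t-1}}-\frac1{\eta_t}\right)_+.$$

Some correction of this kind is necessary. In both examples below, $B=q=q_0=1$ and $P=0$, and the step sizes satisfy $\eta_TT\to\infty$ and $\bar\eta\to0$. Each example contradicts part (c) without monotonicity, and hence also part (a), which implies (c).

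**Least squares.** Take $p=p_0=2$ and $x=W_1=(1,0)^{\mathsf T}$. Let $y=\frac12$ with probability $\frac23$ and $y=2$ otherwise, so that $\mathbb Ey=1$. The excess risk of $(w,0)^{\mathsf T}$ is then $\frac12(w-1)^2$. Let $\eta_t=\frac12$ when $t$ is a perfect square and $\eta_t=\frac12t^{-3/4}$ otherwise.

The iterates are $W_t=(w_t,0)^{\mathsf T}$, with $w_t\in[\frac12,1]$ and

$$w_{t+1}=\min\{1,\;w_t+2\eta_t\xi_t(y_t-w_t)\},$$

where $\xi_t$, the indicator of $I=\{1\}$, is an independent fair coin. Put $e_t=\mathbb Ew_t-\frac23$.

At a square time, $w_t$ is replaced with probability $\frac12$ by $\min\{1,y_t\}$, whose mean is $\frac23$. Thus $e_{t+1}=e_t/2$. In each of the $2k$ rounds strictly between $k^2$ and $(k+1)^2$, the iterate moves by at most $\frac32k^{-3/2}$. Consequently

$$|e_t|\le\tfrac12|e_{k^2}|+3/\sqrt k\qquad\text{for }k^2<t\le(k+1)^2.$$

Since $e_t$ is bounded, this forces $e_t\to0$, and the first coordinate of $\mathbb E\hat W$ tends to $\frac23$. By Jensen's inequality, the expected excess risk has limit inferior at least $\frac1{18}$.

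**Least absolute deviations.** Take $p=p_0=1$ and $x=W_1=1$, so that $\beta=0$. Let $y=2$ with probability $\frac23$ and $y=-2$ otherwise. Then $R(w)=2-w/3$ on $[-1,1]$. Let $\eta_t=2$ at square times and $\eta_t=t^{-3/4}$ otherwise.

At a square time, $W_{t+1}=\operatorname{sign}(y_t)$, whose mean is $\frac13$. The total movement in the rounds strictly between $k^2$ and $(k+1)^2$ is at most $2/\sqrt k$. Hence $\mathbb E\hat W\to\frac13$, and the expected excess risk tends to $R(\frac13)-R(1)=\frac29>\beta$.
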